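# Dealing All the Squares: Sharp Thresholds for Tensor Recovery with Sums of Square Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of even order $K\ge4$ and length $n$ can be reshaped into a square matrix in several ways. The square norm of Mu, Huang, Wright and Goldfarb uses one of them. If that matrix has small rank $R$, recovery takes about $6Rn^{K/2}$ Gaussian measurements. We determine what is gained by using several. For every weighted sum of two or more square norms, and every tensor of fixed Tucker rank, we locate the phase transition, including its constant. For orthogonally decomposable tensors and equal weights, the constant $6$ becomes $1.759$ with two reshapings and $1.606$ with three, and it tends to $9\pi^2/64$ as their number grows. The same constants suffice for all tensors of fixed rank simultaneously. They are smaller than $2$, so the convex sum succeeds where even exact rank minimization on one reshaping fails.

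The threshold follows from a general result on prescribing the spectra of several unfoldings at once. Although the unfoldings are fixed rearrangements of the same entries, they behave as if they had been rotated independently.

## 1 Introduction

Color videos, light fields and multipartite quantum states are indexed by four or more variables, and are often modeled by tensors of low rank. We study the recovery of such a tensor $X_0\in\mathbb V=(\mathbb R^n)^{\otimes K}$ from $m$ Gaussian measurements $\mathcal G[X_0]$. Write $\mathfrak T_r$ for the tensors of Tucker rank at most $(r,\dots,r)$. Throughout, $K=2k\ge4$ is fixed, $d=n^k$, and $n\to\infty$.

Mu, Huang, Wright and Goldfarb [MHWG13] made two observations about this problem. First, minimizing the nuclear norm of a $d\times d$ unfolding, the *square norm*, is far more efficient than using the $n\times n^{K-1}$ unfoldings. Second, sharpening [OJFEH15], they showed that a sum of norms obeys the same lower bound as its best summand.

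There are $\frac12\binom Kk$ square unfoldings, and a low-rank tensor has low rank in all of them. *What happens if we add their nuclear norms?* By the second observation, the order in $n$ cannot change: for a rank-one tensor, the threshold lies between about $d$ and $6d$. This leaves open whether the sum helps at all. The interval also contains $2d$, essentially the dimension of the set of rank-one $d\times d$ matrices. Below that value, the low rank of one unfolding no longer determines $X_0$.

The closest earlier work is by Kliesch, Szarek and Jung [KSJ19]. They extended the lower bound to weighted maxima of norms, and proposed the maximum of several square norms for rank-one tensors. Numerically, they found a case in which the lower bound is met within a factor of about two. Sums over balanced unfoldings are also used in tensor ring completion [YLZZ19]. We know of no earlier proof that such a combination improves on the constant $6$, and of no prediction for the limiting constant.

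Section 2 recalls the bounds for one unfolding. Section 3 gives the exact threshold for all weighted sums, and for the maximum considered in [KSJ19], and states the general result behind it. Section 4 builds the dual certificates. Proofs are in the appendices.

The main difficulty is that the unfoldings have no common singular vectors, so the distance to the subdifferential has no closed form. We analyze it with an iteration modeled on orthogonal and vector approximate message passing [MP17, RSF19]. The use of such an iteration to solve a convex program follows [BM12], and the convergence argument follows [Bol14]. Those analyses rely on a random matrix that mixes the coordinates between steps. Here the only mixing is a fixed permutation of entries, so we prove an asymptotic freeness lemma to take its place. Freeness is known for flattenings of a tensor with independent entries [DMN23], and for independent matrices acting on overlapping modes [CC21, NP25]. Our lemma allows all the matrices to be nonlinear functions of the same tensor.

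## 2 Bounds for a Single Square Unfolding

For $T\subset[K]$, let $X_T$ be the unfolding whose rows are indexed by the modes in $T$. Let $G\in\mathbb V$ have independent $N(0,1/d)$ entries. Distances and Lipschitz constants refer to the Frobenius norm. The descent cone of a norm $f$ at $X_0\neq0$ has statistical dimension [ALMT14]
$$\delta(f,X_0)=d\;\mathbb E\operatorname{dist}^2\big(G,\operatorname{cone}\partial f(X_0)\big).\tag{2.1}$$

We say that $f$ *recovers* $X_0$ if $X_0$ is the unique minimizer of $f(X)$ subject to $\mathcal G[X]=\mathcal G[X_0]$. We use two known facts.

* If $m\le\delta$, recovery has probability at most $4\exp(-(\delta-m)^2/(16\delta))$ [MHWG13, Corollary 4].
* Let $\Omega$ be a subset of the unit sphere with Gaussian width $w=\sqrt d\,\mathbb E\sup_{H\in\Omega}\langle G,H\rangle<\sqrt{m-1}$. Then $\operatorname{null}(\mathcal G)$ misses $\Omega$ with probability at least $1-\exp(-(\sqrt{m-1}-w)^2/2)$ [Gor88, CRPW12]. For the unit descent directions at $X_0$, one has $w^2\le\delta$.

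Thus, as $\delta\to\infty$, the probability of recovery passes from $0$ to $1$ at $m=(1+o(1))\delta$.

Suppose one square unfolding of $X_0$ has rank $R=o(d)$. Its nuclear norm has $\delta=(6+o(1))Rd$ (see [CRPW12, Proposition 3.11] for the upper bound). In (2.1), the tangent space of the rank-$R$ matrices contributes $2Rd$. The other $4Rd$ arises because the subgradient must be scaled by the operator norm of the unfolded $G$, which tends to $2$.

Minimizing the rank of that unfolding needs at least $R(2d-R)$ measurements. With fewer, the implicit function theorem almost surely gives a continuum of feasible rank-$R$ matrices.

## 3 Combination: Sum of Square Norms?

Fix $M\ge2$ sets $S_1,\dots,S_M\subset[K]$ of size $k$, no two equal or complementary. They *cross*: for $i\ne j$, each of $S_i,S_i^c$ meets each of $S_j,S_j^c$. Let $\|X\|_{*,i}$ and $\|X\|_i$ be the nuclear and operator norms of $X_{S_i}$. For fixed weights $\lambda_i>0$ with sum one, set
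$$f_\lambda(X)=\sum_{i=1}^M\lambda_i\|X\|_{*,i}.$$

Let $s$ have the semicircle law on $[-2,2]$, and write $\|h\|_2^2=\mathbb Eh(s)^2$. For $0<\theta<2$, define
$$\phi_\theta(x)=\operatorname{sign}(x)\min(|x|,\theta),\quad \zeta_\theta(x)=x-\phi_\theta(x),\quad p(\theta)=\mathbb E\,s\phi_\theta(s),\quad \sigma(\theta)=\frac{1-p(\theta)}{\|\zeta_\theta\|_2}.$$

**Lemma 1.** *There are $\theta_1,\dots,\theta_M\in(0,2)$ such that, with $\sigma_i=\sigma(\theta_i)$,*
$$\sum_ip(\theta_i)=1,\qquad \lambda_i=\frac{\theta_i\sigma_i}{\sum_j\theta_j\sigma_j}.\tag{3.1}$$

For any such solution, put
$$c(\lambda)=\frac{\big(\sum_i\theta_i\sigma_i\big)^2}{1-\sum_i(1-\sigma_i^2)}.\tag{3.2}$$
The denominator will be shown to be positive, and Theorem 1 shows that the value does not depend on the solution chosen. For equal weights it reduces to
$$c_M=\frac{(M-1)\,\theta}{\mathbb E(|s|-\theta)_+},\qquad\text{where }p(\theta)=\frac1M.\tag{3.3}$$
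This gives $c_2\approx1.759$ and $c_3\approx1.606$. Since $\mathbb E|s|=8/(3\pi)$, we have $c_M\to9\pi^2/64$.

The signal enters only through its shortest subgradient:
$$\varrho_\lambda(X_0)=\min\{\|V\|_F^2: V\in\partial f_\lambda(X_0)\}.$$
For nonzero $X_0\in\mathfrak T_r$, this lies between $1$ and $r^k$. We call $X_0$ *orthogonally decomposable of rank $R$* if $X_0=\sum_{a=1}^R x_a\,u_a^1\otimes\dots\otimes u_a^K$, with $x_a>0$ and orthonormal vectors in each mode.

**Theorem 1.** *Let $r=o(n)$. The following hold uniformly over nonzero $X_0\in\mathfrak T_r$.*

1. $\delta(f_\lambda,X_0)=c(\lambda)\,\varrho_\lambda(X_0)\,d+o(r^kd)$.
2. *If all $M$ unfoldings of $X_0$ have rank at most $R$, then $\delta(f_\lambda,X_0)\le(c(\lambda)+o(1))Rd$. Equality holds if $X_0$ is orthogonally decomposable of rank $R$.*

For fixed $r$, part 1 gives the threshold of every tensor, regardless of its conditioning. In part 2, one may take $R$ to be the CP rank, or $r^k$. When the unfoldings all have rank $R$, two square norms already beat rank minimization on either unfolding, because $c_2<2$.

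For orthogonally decomposable tensors, equal weights cannot be improved, even by tuning them to the data.

**Corollary 2.** *Let $X_0$ be orthogonally decomposable of rank $R=o(n)$, and let $f_{\max}=\max_i\|\cdot\|_{*,i}$. Then $\delta(f_{\max},X_0)=(c_M+o(1))Rd$. If $m\le(c_M-\varepsilon)Rd$, then with probability tending to one, no choice of nonnegative weights recovers $X_0$.*

Recovering all low-rank tensors with one operator costs nothing extra.

**Corollary 3.** *Fix $r$, $R$ and $\varepsilon>0$, and let $m\ge(c(\lambda)+\varepsilon)Rd$. With probability tending to one, $f_\lambda$ recovers every $X_0\in\mathfrak T_r$ whose $M$ unfoldings have rank at most $R$.*

These results rest on a general principle, which we describe next.

### Prescribing several spectra at once

The group $O(n)^K$ acts on $\mathbb V$ mode by mode.

**Definition 1.** A random tensor $Z=Z(G)$ is *regular* if the map $G\mapsto Z(G)$ commutes with this action and has a Lipschitz constant independent of $n$.

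Regular tensors have mean zero. Write $(Z,Z')=d^{-1}\mathbb E\langle Z,Z'\rangle$ and $|Z|=(Z,Z)^{1/2}$, so that $|G|=1$. For an odd function $h$, let $h^{[i]}(Z)$ be the tensor obtained by applying $h$ to the singular values of $Z_{S_i}$. With $s'$ an independent copy of $s$, put
$$\mathcal E(h)=\mathbb E\Big(\frac{h(s)-h(s')}{s-s'}\Big)^2.$$

**Theorem 4.** *Let $\eta_1,\dots,\eta_M$ be odd Lipschitz functions with $\|\eta_i\|_2=1$ and $\sigma_i:=\mathbb E\,s\eta_i(s)>0$. Suppose that*
$$\sum_i\Big(1-\frac{\sigma_i^2}{\mathcal E(\eta_i)}\Big)<1.\tag{3.4}$$
*Then there is $b>0$ with*
$$1-b^2=\sum_i(1-\sigma_i^2),\tag{3.5}$$
*and for every $\varepsilon>0$ there are regular $Z_1,\dots,Z_M$ with the following properties. The expected singular value distribution of $(Z_i)_{S_i}$ converges in moments to the law of $|s|$. Moreover, the tensors*
$$\xi_i=\eta_i^{[i]}(Z_i)-\sigma_iZ_i,\qquad X=bG+\sum_i\xi_i$$
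*satisfy $|X-\eta_i^{[i]}(Z_i)|\le\varepsilon$ and $-\varepsilon\le(\xi_i,G)\le\varepsilon$ for all $i$ and all large $n$.*

Imposing the spectrum $|\eta_i(s)|$ on the $i$-th unfolding alone turns $G$ through an angle with cosine $\sigma_i$. The tensor $X$ approximately has all $M$ spectra, and its angle with $G$ has cosine close to $b$. So (3.5) says that *squared sines add*, just as codimensions add for randomly rotated cones [ALMT14].

We construct the $Z_i$ by passing the nonlinear part $\xi_i$ of each unfolding to the others:
$$Z_i^0=G,\qquad \xi_i^\ell=\eta_i^{[i]}(Z_i^\ell)-\sigma_iZ_i^\ell,\qquad \sigma_iZ_i^{\ell+1}=bG+\sum_{j\ne i}\xi_j^\ell.\tag{3.6}$$
The Jacobians of these iterates are built from the following operators. Let $G'$ be an independent copy of $G$.

**Definition 2.** A *letter of type $i$* is a random operator on $\mathbb V$ that acts on the $i$-th unfolding $W$ by
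$$W\mapsto AW,\qquad W\mapsto WB,\qquad W\mapsto AWB,\qquad\text{or}\qquad W\mapsto AW^{\mathsf T}B.$$
Its *coefficients* $A,B$ are $d\times d$ matrices, with rows and columns indexed by the modes in $S_i$ or $S_i^c$ as the product requires. They are $O(n)^K$-equivariant functions of $(G,G')$ with mean zero. Their operator norms and Lipschitz constants are bounded independently of $n$. A *word* is a nonempty product of letters in which neighbors have different types.

The adjoint of a letter is a letter of the same type. Put $\tau(H)=d^{-2}\,\mathbb E\operatorname{Tr}H$.

**Lemma 2.** *Every word $w$ satisfies $\tau(w)=O(n^{-1/2})$.*

Let $\mathfrak H_i$ consist of the random operators $H$ such that, for all $q<\infty$ and $\varepsilon>0$, some finite sum $H'$ of letters of type $i$ has $\limsup_n\mathbb E\|H-H'\|^q\le\varepsilon^q$. By Hölder's inequality, $\tau(H_1\cdots H_\ell)\to0$ for every *alternating product*, meaning that $\ell\ge1$, $H_a\in\mathfrak H_{i_a}$ and $i_a\ne i_{a+1}$.

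Call a regular $C^1$ tensor *fresh for $i$* if its Jacobian is a constant multiple of $I$ plus finitely many alternating products with $i_1\ne i$. Here the factors and their approximants are required to depend on $G$ alone. The next lemma says that a fresh tensor looks Gaussian in the $i$-th unfolding. We write $h_a=\mathbb E\,h(s)U_a(s)$, where the $U_a$ are the orthonormal polynomials of the semicircle law.

**Lemma 3.** *Let $Z,Z'$ be fresh for $i$, with $|Z|,|Z'|\to1$ and $(Z,Z')\to\gamma$. Let $h$ be odd and Lipschitz.*

1. *The expected singular value distribution of $Z_{S_i}$ converges in moments to the law of $|s|$.*
2. $(h^{[i]}(Z),h^{[i]}(Z'))\to\sum_ah_a^2\gamma^a$.
3. *If $h$ is $C^1$, then so is $h^{[i]}$, and $Dh^{[i]}(Z)-h_1I\in\mathfrak H_i$.*

By part 3, the iterates (3.6) stay fresh. By part 2, their correlations follow a scalar recursion, which contracts under (3.4). This yields Theorem 4.

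## 4 From Spectra to Dual Certificates

Put $t_*=\sqrt{c(\lambda)}$. The dual norm $f_\lambda^*$ has unit ball
$$\mathcal B=\Big\{\sum_i\lambda_iY_i:\|Y_i\|_i\le1\Big\}.$$
Applying Theorem 4 to the soft thresholds $\zeta_{\theta_i}$ shows how far $\mathcal B$ must be dilated to come close to $G$.

**Lemma 4.** *We have $\mathbb E\operatorname{dist}^2(G,t_*\mathcal B)=o(d)$. For $0<t<t_*$ there is $a>0$ such that $\operatorname{dist}(G,t\mathcal B)\ge a\sqrt d$ with probability tending to one. For equal weights, the second statement also holds for the dual ball of $f_{\max}$.*

An error of $o(d)$ is too large for (2.1), where we need $o(1)$ in the rank-one case. Even one outlying singular value would change the constant. We remove the outliers by moving them to a crossing unfolding, in which they have small operator norm.

**Lemma 5.** *For every $\varepsilon>0$ there are regular $Y_1,\dots,Y_M$ such that $\|Y_i\|_i\le t_*+\varepsilon$ and, for large $n$,*
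$$\mathbb Ef_\lambda^*\Big(G-\sum_i\lambda_iY_i\Big)\le\varepsilon.$$

The two lemmas give $\mathbb Ef_\lambda^*(G)\to t_*$. Since $f_\lambda^*(G)\le\max_i\|G\|_i$, it follows that $c(\lambda)\le4$. So any fixed positive weight on a second unfolding lowers the constant from $6$ to at most $4$. The reason is that the tangent space of one unfolding can also be absorbed by another, as the next lemma shows.

Let $X_0\in\mathfrak T_r$ have mode subspaces $\mathbb U_1,\dots,\mathbb U_K$, and put $\mathbb U=\bigotimes_c\mathbb U_c$. Choose $V_i\in\mathbb U\cap\partial\|\cdot\|_{*,i}(X_0)$ with $\operatorname{rank}(V_i)_{S_i}\le R$, and set $V=\sum_i\lambda_iV_i$. Let $\Pi_i$ project onto the tensors whose $i$-th unfolding has row and column spaces orthogonal to those of $(V_i)_{S_i}$. The latter spaces contain those of $(X_0)_{S_i}$, so
$$\mathcal D:=\Big\{V+\sum_i\lambda_i\Pi_iW_i:\|W_i\|_i\le1\Big\}\subset\partial f_\lambda(X_0).$$

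**Lemma 6.** *Let $r=o(n)$ and $\varepsilon>0$. For large $n$, uniformly over these choices,*
$$\big(\mathbb E\operatorname{dist}^2(G,(t_*+\varepsilon)\mathcal D)\big)^{1/2}\le t_*\|V\|_F+3\varepsilon\sqrt R.$$

Lemma 6 gives the upper bounds in Theorem 1, and Lemma 4 gives the lower bounds.

## 5 Conclusion

We have determined the Gaussian recovery threshold of every weighted sum of square norms. Table 1 collects the constants for an orthogonally decomposable tensor of rank $R=o(n)$. The decimals are evaluations of (3.3).

| Model | Measurements divided by $Rn^{K/2}$ |
|---|---|
| one square norm | $6$ |
| rank of one square unfolding | at least $2$ |
| two square norms | $1.759$ |
| three square norms (all, for $K=4$) | $1.606$ |
| ten square norms (all, for $K=6$) | $1.445$ |
| limit of $c_M$ as $M\to\infty$ | $9\pi^2/64\approx1.388$ |

**Table 1: Thresholds with equal weights.** On this scale, the lower bound of [MHWG13] is at most $1$.

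The order $n^{K/2}$ is unchanged, as that lower bound requires. Within this order, a sum of norms does exploit the structures jointly: it succeeds with fewer measurements than any one of them needs for identifiability. Our results are asymptotic, and we have no rate of convergence. Tensor completion and Tucker ranks proportional to $n$ are not covered.

## Appendix A: Proofs for Section 3

Constants $C$ do not depend on $n$. We use four standard facts.

**(F1)** If $Y$ is a centered $L$-Lipschitz function of $G$ with values in $a\times a'$ matrices, then
$$\mathbb P\Big[\|Y\|>CL\sqrt{(a+a'+x)/d}\Big]\le e^{-x}.$$
This follows from Gaussian concentration and nets on the two unit spheres. In particular, for regular $Z$, the norm $\|Z\|_i$ has bounded moments, and it is less than a constant $C_0$ outside an event of probability $e^{-d}$.

**(F2)** If $h$ is odd and $L$-Lipschitz on $[-C_0,C_0]$, then $h^{[i]}$ is $L$-Lipschitz on $\{\|Z\|_i\le C_0\}$. To see this, pass to Hermitian dilations and use $\|h(A)-h(B)\|_F^2=\sum_{a,a'}(h(x_a)-h(y_{a'}))^2\langle u_a,v_{a'}\rangle^2$, where $(x_a,u_a)$ and $(y_{a'},v_{a'})$ are the eigenpairs.

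**(F3)** For Lipschitz $h$, the divided difference $(h(s)-h(s'))/(s-s')$ has mean $h_1$, and $\mathcal E(h)=\sum_aa\,h_a^2$. This follows by polynomial approximation from $U_a(x)-U_a(y)=(x-y)\sum_{j<a}U_j(x)U_{a-1-j}(y)$.

**(F4)** Put $G_u=uG+\sqrt{1-u^2}\,G'$. For $C^1$ maps $F,F':\mathbb V\to\mathbb V$ with polynomially bounded derivatives and $\mathbb EF=0$, the Gaussian covariance identity reads
$$(F,F')=\int_0^1\tau\big(DF(G_u)^{\mathsf T}DF'(G)\big)\,du.$$

**Proof of Lemma 1.** The function $p$ is an increasing homeomorphism from $[0,2]$ to $[0,1]$. We have $p(\theta)\ge\theta/2$, and $\sigma\le1$ by Cauchy–Schwarz. Regard $w=\theta\sigma(\theta)$ as a function of $p\in[0,1)$. It vanishes only at $0$. On the probability simplex with its vertices removed, define $\Lambda(p_1,\dots,p_M)_i=w(p_i)/\sum_jw(p_j)$.

As $p_i\to1$, we have $w(p_i)/(1-p_i)=\theta_i/\|\zeta_{\theta_i}\|_2\to\infty$, while $w(p_j)\le2(1-p_i)$ for $j\ne i$. So $\Lambda$ extends continuously by fixing the vertices, and it preserves supports. A continuous self-map of a simplex that maps each face into itself is onto. Any preimage of $\lambda$ is an interior point and solves (3.1). ∎

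**Proof of Lemma 2.** A *pin of type $i$* is the projector onto the span of the standard basis tensors with prescribed indices on $T$, where $T$ is $S_i$ or $S_i^c$. It has rank $d$. We prove two claims for $w=H_1\cdots H_\ell$, by induction on $\ell$:

(a) $\tau(w)^2\le C/n$.

(b) $\mathbb E\|Pwe\|_F^2\le C/n$ for every basis tensor $e$ and every pin $P$ whose type differs from that of $H_1$.

We need three observations.

*Expansion.* List the coefficients of $w$ as $A_1,\dots,A_v$, with $A_1$ in $H_1$. Let $F$ be a multilinear function of them with values in a Euclidean space. For $J\subset[v]$, let $\partial_JF$ be the array of values obtained by substituting matrix units for the coefficients in $J$. The coefficients are Lipschitz, so the Gaussian Poincaré inequality gives
$$\operatorname{Var}(\partial_JF)\le\frac Cd\sum_{a\notin J}\mathbb E\|\partial_{J\cup\{a\}}F\|_F^2.$$
Here $\operatorname{Var}$ is the sum of the variances of the entries. Iterating, in the spirit of [AW15], we obtain
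$$\operatorname{Var}(\partial_{J_0}F)\le C\sum_{J\supsetneq J_0}d^{-|J\setminus J_0|}\,\|\mathbb E\partial_JF\|_F^2.\tag{A.1}$$

*Marked letters.* Call a letter *marked* if at least one of its coefficients has been replaced by a matrix unit. Write $\tilde w$ for the word after substitution. A marked letter $\tilde H$ has bounded norm and satisfies $\tilde H=P\tilde HP'$. Here $P,P'$ are pins of its own type, prescribed by the two multi-indices of the matrix unit. If two coefficients of a letter are replaced, it has rank one.

*Parity.* Apply equivariance to diagonal sign matrices. Then $\mathbb E\operatorname{Tr}\tilde w$ vanishes unless, in every mode, each value occurs an even number of times among the indices of the matrix units. The same holds for $\mathbb E\langle e',\tilde we\rangle$, if the indices of the basis tensors $e,e'$ are counted too. A mode with $2j$ indices has at most $Cn^j$ such assignments, and at most $Cn^{j-1}$ if one index is prescribed.

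*Proof of (a).* Let $F=d^{-2}\operatorname{Tr}w=\langle A_1,\partial_{\{1\}}F\rangle$. Since $\mathbb EA_1=0$ and $\|A_1\|_F^2\le Cd$, Cauchy–Schwarz and (A.1) give
$$\tau(w)^2\le Cd\operatorname{Var}(\partial_{\{1\}}F)\le C\sum_{J\supsetneq\{1\}}d^{2-|J|}\|\mathbb E\partial_JF\|_F^2.$$
By parity, $\mathbb E\partial_JF$ has at most $Cd^{|J|}$ nonzero entries. So it suffices to show that $|\mathbb E\operatorname{Tr}\tilde w|\le Cd/\sqrt n$.

If $H_1$ is the only marked letter, it has rank one, and the bound is clear. Otherwise, let $y$ be the product of the letters strictly between $H_1$ and the next marked letter. Then $\tilde w$ contains a factor $PyP'$, with pins from these two marked letters. Hence $|\operatorname{Tr}\tilde w|\le C\sqrt d\,\|PyP'\|_F$.

If $y$ is empty, the pins have different types, so $\|PP'\|_F^2\le d/n$. If not, apply (b) to the shorter word $y$ and sum over the $d$ basis tensors in the range of $P'$. This gives $\mathbb E\|PyP'\|_F^2\le Cd/n$, and (a) follows.

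*Proof of (b).* Let $P$ pin the set $T$. Suppose first that $Pe=0$. Then $P$ and $e$ disagree in some mode of $T$. Permutations of that mode which fix the index of $e$ carry $P$ to $n-1$ mutually orthogonal pins, without changing the expectation. Since $\|w\|\le C$, this proves (b).

Now let $Pe=e$ and $F=Pwe$. Invariance under signed permutations gives $\mathbb Ew=\tau(w)I$, so $\|\mathbb EF\|_F^2\le C/n$ by (a). By (A.1), it remains to show that $\|\mathbb E\partial_JF\|_F^2\le Cd^{|J|}/n$ for nonempty $J$.

The entries of this array are $\mathbb E\langle e',\tilde we\rangle$ with $Pe'=e'$, and they are bounded. They all vanish unless the matrix units have an even number $2j_c$ of indices in each mode $c$, where $\sum_cj_c=k|J|$. Counting $e$ and $e'$, mode $c$ has $2j_c+2$ indices, and that of $e$ is prescribed. So at most $Cd^{|J|}$ entries are nonzero.

Let $y$ be the product of the letters before the first marked letter, and let $P'$ be the left pin of that marked letter. Each squared entry is at most $C\,\mathbb E\|P'y^{\mathsf T}e'\|_F^2$. If $y$ is nonempty, this is at most $C/n$, by (b) for the shorter word $y^{\mathsf T}$.

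If $y$ is empty, the entry vanishes unless $P'e'=e'$. Now $P'$ has the type of $H_1$, so the set it pins meets $T$ in some mode $c$. In that mode the indices of $e$ and $e'$ agree, and drop out of the parity condition. The equation $P'e'=e'$ prescribes one of the remaining $2j_c$ indices. Hence only $Cd^{|J|}/n$ entries are nonzero. This proves (b). ∎

**Proof of Lemma 3.** Identify tensors with their $i$-th unfoldings. Take an odd integer $\ell$, matrices $N_0,\dots,N_\ell\in\{Z,Z'\}$, and the monomial $N=N_1N_2^{\mathsf T}N_3\cdots N_\ell$. Let $A_a$ and $B_a$ be the products of the factors before and after the $a$-th. The derivative $D_a$ of $N$ in that factor is $W\mapsto A_aWB_a$ for odd $a$, and $W\mapsto A_aW^{\mathsf T}B_a$ for even $a$.

By equivariance, $A_a$ and $B_a$ have mean zero for even $a$. For odd $a$, their means are scalar matrices $\alpha_aI$ and $\beta_aI$. Clipping the singular values of the factors at $C_0$ makes $A_a,B_a$ bounded and Lipschitz. By (F1), it changes them by $o(1)$ in every moment of the operator norm. Subtracting the means, we find
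$$D_a-\alpha_a\beta_aI\in\mathfrak H_i\quad(a\text{ odd}),\qquad D_a\in\mathfrak H_i\quad(a\text{ even}).\tag{A.2}$$

By (F4),
$$(N_0,N)=\sum_a\int_0^1\tau\big(DN_0(G_u)^{\mathsf T}\,D_a\,DN_a(G)\big)\,du.$$
Since $N_0$ and $N_a$ are fresh for $i$, the $\mathfrak H_i$ part of $D_a$ produces only alternating products. Their contribution tends to zero, by Lemma 2 and dominated convergence in $u$. Applying (F4) to what remains gives
$$(N_0,N)=\sum_{a\text{ odd}}(N_0,N_a)\,\alpha_a\beta_a+o(1).$$

The numbers $\alpha_a=d^{-1}\mathbb E\operatorname{Tr}A_a$ and $\beta_a=d^{-1}\mathbb E\operatorname{Tr}B_a$ are shorter moments of the same form. This is the recursion for a sum over noncrossing pairings. By induction, the moments converge to those of a semicircular pair $(x,x')$ with unit variances and covariance $\gamma$. Part 1 follows.

For such a pair, $U_a(x)U_{a'}(x')$ has trace $\gamma^a\mathbf 1_{a=a'}$. Indeed, in the Fock space model, $U_a(x)$ maps the vacuum to the $a$-th tensor power of the unit vector defining $x$. This proves part 2 for odd polynomials. The general case follows from part 1 and approximation in $\|\cdot\|_2$.

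For $h(x)=x^\ell$, the scalars in (A.2) sum in the limit to $\mathbb Es^{\ell+1}=h_1$. So part 3 holds for odd polynomials. For general $h$, approximate it by odd polynomials in $C^1[-C_0,C_0]$. By (F2), the derivatives of the matrix functions converge uniformly on $\{\|Z\|_i<C_0\}$. As $C_0$ may be arbitrarily large, $h^{[i]}$ is $C^1$. The complementary event is negligible by (F1), and part 3 follows. ∎

**Proof of Theorem 4.** Put $q_i=1-\sigma_i^2/\mathcal E(\eta_i)$ and $q=\sum_iq_i<1$. By (F3), $\mathcal E(\eta_i)\ge1$. Hence $q_i\ge1-\sigma_i^2\ge0$, and (3.5) has a solution $b>0$. The function $\psi_i(x)=\eta_i(x)-\sigma_ix$ satisfies
$$(\psi_i)_1=0,\qquad\|\psi_i\|_2^2=1-\sigma_i^2,\qquad\mathcal E(\psi_i)=\sigma_i^2\frac{q_i}{1-q_i}.$$

Assume first that the $\eta_i$ are $C^1$, and run (3.6). We claim that each $Z_i^\ell$ is fresh for $i$ and that $|Z_i^\ell|\to1$. This is clear for $\ell=0$. Suppose it holds through step $\ell$.

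By Lemma 3(3) and the chain rule, for $\ell'\le\ell$ the Jacobian of $\xi_j^{\ell'}$ is a sum of alternating products that begin with type $j$. So $Z_i^{\ell+1}$ is fresh for $i$. Also, (F4) and Lemma 2 give
$$(\xi_j^{\ell'},G)\to0,\qquad(\xi_j^{\ell'},\xi_{j'}^{\ell''})\to0\qquad(j\ne j',\ \ \ell',\ell''\le\ell).\tag{A.3}$$
Therefore $\sigma_i^2|Z_i^{\ell+1}|^2\to b^2+\sum_{j\ne i}(1-\sigma_j^2)=\sigma_i^2$. This proves the claim.

By (A.3) and Lemma 3(2), the limits $\gamma_i^{(\ell)}=\lim_n(Z_i^{\ell+1},Z_i^\ell)$ exist, with $\gamma_i^{(0)}=b/\sigma_i$ and
$$\sigma_i^2\gamma_i^{(\ell+1)}=b^2+\sum_{j\ne i}\sum_a(\psi_j)_a^2\,\big(\gamma_j^{(\ell)}\big)^a.$$
Set $x_i^\ell=\sigma_i^2(1-\gamma_i^{(\ell)})\ge0$. Using $1-\gamma^a\le a(1-\gamma)$ and (F3), we get
$$x_i^{\ell+1}\le\sum_{j\ne i}\frac{q_j}{1-q_j}x_j^\ell,\qquad\text{and so}\qquad\sum_iq_ix_i^{\ell+1}\le\sum_j\frac{q-q_j}{1-q_j}\,q_jx_j^\ell\le q\sum_jq_jx_j^\ell.$$
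These two inequalities show that every $x_i^\ell\to0$ as $\ell\to\infty$.

Take $Z_i=Z_i^\ell$ for a large fixed $\ell$. Then $X-\eta_i^{[i]}(Z_i)=\sigma_i(Z_i^{\ell+1}-Z_i^\ell)$, whose squared norm tends to $2x_i^\ell$. Together with (A.3) and Lemma 3(1), this proves the $C^1$ case.

For Lipschitz $\eta_i$, mollify with an even kernel and renormalize, obtaining $\tilde\eta_i$. The quantities $\sigma_i$, $\mathcal E(\eta_i)$ and $b$ change arbitrarily little, so (3.4) persists. Use the $Z_i$ constructed for the $\tilde\eta_i$. By Lemma 3(1), $|(\eta_i-\tilde\eta_i)^{[i]}(Z_i)|\to\|\eta_i-\tilde\eta_i\|_2$, which is also arbitrarily small. ∎

## Appendix B: Proofs for Section 4 and the Recovery Results

**Proof of Lemma 4.** Take $\theta_i$ from (3.1), and abbreviate $p_i=p(\theta_i)$, $\phi_i=\phi_{\theta_i}$, $\zeta_i=\zeta_{\theta_i}$. Let $\eta_i=\zeta_i/\|\zeta_i\|_2$, so that $\mathbb E\,s\eta_i(s)=\sigma(\theta_i)=\sigma_i$.

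The divided difference of $\zeta_i$ lies in $[0,1]$ and has mean $1-p_i$. It lies in $(0,1)$ with positive probability. Hence $\mathcal E(\zeta_i)<1-p_i$, and
$$1-\frac{\sigma_i^2}{\mathcal E(\eta_i)}=1-\frac{(1-p_i)^2}{\mathcal E(\zeta_i)}<p_i.$$
Since $\sum_ip_i=1$, condition (3.4) holds. The denominator of (3.2) is thus $b^2>0$, and $t_*\lambda_i=\theta_i\sigma_i/b$.

Take $Z_i$ and $X$ from Theorem 4. The scalar identity
$$\sigma_i\phi_i(x)=p_i\eta_i(x)-\big(\eta_i(x)-\sigma_ix\big)\tag{B.1}$$
gives
$$\frac1b\sum_i\sigma_i\phi_i^{[i]}(Z_i)=G+\frac1b\sum_ip_i\big(\eta_i^{[i]}(Z_i)-X\big).$$
The left side lies in $t_*\mathcal B$, because $|\phi_i|\le\theta_i$. So $\mathbb E\operatorname{dist}^2(G,t_*\mathcal B)\le\varepsilon^2d/b^2$ for large $n$. This proves the first statement.

Next, multiply (B.1) by $\eta_i$ and integrate against the semicircle law. This gives $\sigma_i\theta_i\,\mathbb E|\eta_i(s)|=p_i-(1-\sigma_i^2)$. Summing over $i$,
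$$t_*\sum_i\lambda_i\,\mathbb E|\eta_i(s)|=b.\tag{B.2}$$
For equal weights, combining (B.2) with $t_*=M\theta\sigma/b$ gives (3.3).

For large $n$, we have
$$|X|=1+O(\varepsilon),\qquad(G,X)=b+O(\varepsilon),\qquad d^{-1}\mathbb E\|X\|_{*,i}=\mathbb E|\eta_i(s)|+O(\varepsilon).$$
Take expectations in $\operatorname{dist}(G,t\mathcal B)\,\|X\|_F\ge\langle G,X\rangle-tf_\lambda(X)$. Using Cauchy–Schwarz and (B.2), and letting $\varepsilon\to0$, we obtain
$$\liminf_n d^{-1}\mathbb E\operatorname{dist}^2(G,t\mathcal B)\ge b^2(1-t/t_*)^2.$$
The distance is $1$-Lipschitz, so its variance is at most $1/d$. The second statement follows.

For equal weights, take all $\theta_i$ equal. The variables $d^{-1}\|X\|_{*,i}$ have vanishing variance, and their means agree up to $O(\varepsilon)$. So the same argument applies to $f_{\max}$. ∎

**Proof of Lemma 5.** We use two published inequalities. The Maurey–Pisier inequality [Pis86] states that, for any norm and any smooth Lipschitz map $F$ with $\mathbb EF(G)=0$,
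$$\mathbb E\|F(G)\|\le\tfrac\pi2\,\mathbb E\|DF(G)G''\|,\tag{B.3}$$
where $G''$ is an independent copy of $G$. By [BBvH23, Corollary 2.2 and Lemma 2.5], a $d\times d$ matrix $W$ with centered, jointly Gaussian entries satisfies
$$\mathbb E\|W\|\le C\Big(\|\mathbb EWW^{\mathsf T}\|^{1/2}+\|\mathbb EW^{\mathsf T}W\|^{1/2}+\|\operatorname{Cov}W\|^{1/2}\log^{3/2}d\Big).\tag{B.4}$$
Here $\operatorname{Cov}W$ is the $d^2\times d^2$ covariance matrix of the entries. In this proof, $C$ depends only on $K$ and $\lambda$.

*Step 1: a Lipschitz decomposition.* For $\nu>0$, let $(Y_i^0)$ minimize
$$\Big\|G-\sum_i\lambda_iY_i\Big\|_F^2+\nu\sum_i\|Y_i\|_F^2\qquad\text{subject to }\|Y_i\|_i\le t_*.$$
The point $(\sum_i\lambda_iY_i^0,\sqrt\nu\,Y_1^0,\dots,\sqrt\nu\,Y_M^0)$ is the projection of $(G,0,\dots,0)$ onto an invariant convex set. So the $Y_i^0$ are regular. The residual $\Delta=G-\sum_i\lambda_iY_i^0$ is the gradient in $G$ of half the squared distance to that set. It is therefore $1$-Lipschitz, with $0\preceq D\Delta\preceq I$ almost everywhere. By Lemma 4, $|\Delta|^2\le\nu Mt_*^2+o(1)$.

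Let $\mathbb E'$ denote expectation over $G'$. With $u=t_*/(t_*+\varepsilon)$, put
$$Y_i=u^{-1}\mathbb E'Y_i^0(G_u),\qquad\bar\Delta=u^{-1}\mathbb E'\Delta(G_u).$$
These tensors are regular, $\|Y_i\|_i\le t_*+\varepsilon$, and $G=\sum_i\lambda_iY_i+\bar\Delta$. The map $\bar\Delta$ is smooth, and its Jacobian $J=\mathbb E'D\Delta(G_u)$ satisfies $0\preceq J\preceq I$.

*Step 2: partial traces of $J$.* Let $\pi_T$ be the partial trace over the modes outside $T$, normalized so that $\pi_T(I)=I$. Suppose $|T|<k$, and put $a=n^{|T|}$ and $a'=d^2/a$. Gaussian integration by parts gives
$$\pi_T(J)=\frac{d}{a'\sqrt{1-u^2}}\;\mathbb E'\big[\Delta(G_u)_T\,(G'_T)^{\mathsf T}\big].$$

By equivariance, $\mathbb E\|\Delta_T^{\mathsf T}x\|_2^2=|\Delta|^2a'/d$ for every unit vector $x\in\mathbb R^a$. Gaussian concentration over a $\frac12$-net of $5^a$ such vectors gives $\mathbb E\|\Delta_T\|^2\le C(|\Delta|^2a'+a)/d$. Also $\mathbb E\|G'_T\|^2\le Ca'/d$, and $a/a'\le n^{-2}$. Thus $\omega:=\max_{|T|<k}\|\pi_T(J)\|$ satisfies
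$$\mathbb E\,\omega\le\frac{C(|\Delta|+1/n)}{\sqrt{1-u^2}}.\tag{B.5}$$

*Step 3: splitting between two unfoldings.* Condition on $G$. We may assume $\omega>0$, since otherwise $J=0$. For $T\in\{S_1,S_1^c\}$, let $Q_T$ be the spectral projector of $\pi_T(J)$ on $(\sqrt\omega,\infty)$, extended by the identity on the other modes. Put $Q=(I-Q_{S_1})(I-Q_{S_1^c})$, and split
$$JG''=QJG''+(I-Q)JG''.$$
The two terms are Gaussian, with covariances $\Sigma_1/d$ and $\Sigma_2/d$, where $\Sigma_1,\Sigma_2\preceq I$.

We have $\Sigma_1\preceq QJQ$. Compressing the traced modes can only decrease the partial trace of a positive operator. So for $T\in\{S_1,S_1^c\}$,
$$\pi_T(\Sigma_1)\preceq(I-Q_T)\,\pi_T(J)\,(I-Q_T)\preceq\sqrt\omega\,I.$$
We also have $\Sigma_2\preceq I-Q\preceq Q_{S_1}+Q_{S_1^c}$, and $Q_T\preceq\omega^{-1/2}\pi_T(J)\otimes I$. For $T'\in\{S_2,S_2^c\}$, crossing gives $|T\cap T'|<k$. Hence
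$$\|\pi_{T'}(\Sigma_2)\|\le\omega^{-1/2}\sum_{T\in\{S_1,S_1^c\}}\|\pi_{T\cap T'}(J)\|\le2\sqrt\omega.$$

A tensor $W$ with covariance $\Sigma/d$ has $\mathbb EW_TW_T^{\mathsf T}=\pi_T(\Sigma)$ when $|T|=k$. Apply (B.4) to the first term in unfolding $1$, and to the second term in unfolding $2$. Since $f_\lambda^*\le\|\cdot\|_i/\lambda_i$, this gives
$$\mathbb E\big[f_\lambda^*(JG'')\mid G\big]\le C\big(\omega^{1/4}+d^{-1/2}\log^{3/2}d\big).$$
By (B.3), (B.5) and Jensen's inequality, $\limsup_n\mathbb Ef_\lambda^*(\bar\Delta)\le C(\nu/(1-u^2))^{1/8}$. This is less than $\varepsilon$ for small $\nu$. ∎

**Proof of Lemma 6.** Apply Lemma 5 with a parameter $\varepsilon_0$, and let $L$ be a Lipschitz constant of the $Y_i$. Write the remainder $\bar\Delta=G-\sum_i\lambda_iY_i$ as $\sum_i\lambda_iY_i'$, with $\|Y_i'\|_i\le f_\lambda^*(\bar\Delta)$. Put $\Pi_i^\perp=I-\Pi_i$ and $F_i=\Pi_i^\perp Y_i$. Reading indices modulo $M$,
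$$G=\sum_i\lambda_i\big[\Pi_i(Y_i+Y_i')+\Pi_{i+1}F_i\big]+\sum_i\lambda_i\big[\Pi_i^\perp Y_i'+\Pi_{i+1}^\perp F_i\big].\tag{B.6}$$

In the $i$-th unfolding, $F_i=PY_i+(I-P)Y_iP'$, where $P,P'$ project onto the column and row spaces of $(V_i)_{S_i}$. In the first term, every mode $c\in S_i$ is confined to $\mathbb U_c$. In the second, every mode $c\notin S_i$ is. By crossing, the $(i+1)$-th unfolding of either term has its rows and its columns in fixed subspaces of dimension at most $rd/n$. Both terms are centered and $L$-Lipschitz, so (F1) gives
$$\mathbb E\|F_i\|_{i+1}\le CL\sqrt{r/n}\to0.$$

By Markov's inequality, for large $n$ all the norms $\|Y_i'\|_i$ and $\|F_i\|_{i+1}$ are at most $4\varepsilon_0$ with probability at least $\frac12$. Choose $\varepsilon_0$ small in terms of $\varepsilon$ and $\lambda$. On this event, the first sum in (B.6) equals $(t_*+\varepsilon)\sum_i\lambda_i\Pi_iW_i$ with $\|W_i\|_i\le1$. The second sum has norm at most $\varepsilon\sqrt R$, because $\|\Pi_j^\perp W\|_F\le\sqrt{2R}\,\|W\|_j$ for every $W$.

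Since $\|V\|_F\le\sqrt R$, the median of $\operatorname{dist}(G,(t_*+\varepsilon)\mathcal D)$ is at most $t_*\|V\|_F+2\varepsilon\sqrt R$. Its variance is at most $1/d$, and the lemma follows. ∎

**Proof of Theorem 1.** Let $V^\circ$ be the shortest subgradient, and write $\varrho=\|V^\circ\|_F^2$. Since $\langle V^\circ,X_0\rangle=f_\lambda(X_0)\ge\|X_0\|_F$, we have $\varrho\ge1$.

*Upper bounds.* Write $V^\circ=\sum_i\lambda_iV_i$ with $V_i\in\partial\|\cdot\|_{*,i}(X_0)$. The projection onto $\mathbb U$ fixes $X_0$, and it increases neither the Frobenius norm nor any $\|\cdot\|_i$. So we may take $V_i\in\mathbb U$. Their unfoldings then have rank at most $r^k$, and in particular $\varrho\le r^k$. Lemma 6 and (2.1) give the upper bound in part 1.

For part 2, let $V_i$ instead be the polar factor of $(X_0)_{S_i}$, obtained by setting its nonzero singular values to one. Then $\|V\|_F\le\sqrt R$, and Lemma 6 applies again.

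*Lower bounds.* Fix $0<t<t_*$ and $\varepsilon>0$. With probability tending to one, uniformly in $X_0$,
$$\operatorname{dist}(G,t\mathcal B)\ge a\sqrt d\qquad\text{and}\qquad\langle G,V^\circ\rangle\le\varepsilon\sqrt\varrho.$$
Let $V\in\partial f_\lambda(X_0)\subset\mathcal B$ and $t'\ge0$. If $t'\le t$, then $\|G-t'V\|_F\ge a\sqrt d$. If $t'>t$, we use the inequality $\langle V,V^\circ\rangle\ge\varrho$, which holds because $V^\circ$ is shortest. It gives
$$\|G-t'V\|_F\ge\frac{\langle t'V-G,V^\circ\rangle}{\sqrt\varrho}\ge t\sqrt\varrho-\varepsilon.$$
As $1\le\varrho\le r^k=o(d)$, we conclude that $\delta(f_\lambda,X_0)\ge(c(\lambda)-o(1))\varrho d$.

If $X_0$ is orthogonally decomposable, all its unfoldings have the same polar factor $E=\sum_au_a^1\otimes\dots\otimes u_a^K$. Every subgradient $V$ satisfies $\langle V,E\rangle=R=\|E\|_F^2$. Hence $\varrho=R$, which gives equality in part 2. ∎

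**Proof of Corollary 2.** The $M$ norms agree at $X_0$, so $\partial f_{\max}(X_0)$ is the convex hull of their subdifferentials. It contains the subdifferential of the equally weighted sum, which gives the upper bound. All its elements satisfy $\langle V,E\rangle=R$. So the lower bound argument above applies, using the last statement of Lemma 4.

Below the threshold there is, with probability tending to one, a feasible $X\ne X_0$ with $f_{\max}(X)\le f_{\max}(X_0)$. Then $\|X\|_{*,i}\le\|X_0\|_{*,i}$ for every $i$, so no weighted sum recovers $X_0$. ∎

**Proof of Corollary 3.** For each admissible $X_0\neq0$, form $\mathcal D$ from the polar factors $V_i$. In this case $\Pi_iW=(I-V_iV_i^{\mathsf T})W(I-V_i^{\mathsf T}V_i)$ in the $i$-th unfolding. So $\mathcal D$ is a $C$-Lipschitz function of $(V_1,\dots,V_M)$ in the Hausdorff distance.

Each $V_i$ lies in $\mathfrak T_r$ and has norm at most $\sqrt R$. The unit sphere of $\mathfrak T_{2r}$ has a $\beta$-net of size $(3(K+1)/\beta)^{(2r)^K+2nrK}$ [MHWG13, Lemma 3]. So the tuples $(V_i)$ have a $1/d$-net of size $\exp(O(n\log n))$. For every $\varepsilon_0>0$, Lemma 6 and Gaussian concentration over this net give
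$$\mathbb E\sup_{X_0}\operatorname{dist}\big(G,(t_*+\varepsilon_0)\mathcal D\big)\le(t_*+3\varepsilon_0)\sqrt R+O\Big(\sqrt{n\log n/d}\Big).$$
The last term tends to zero, since $d\ge n^2$.

A unit descent direction $H$ at $X_0$ has nonpositive inner product with every element of $\mathcal D$. Hence $\langle G,H\rangle\le\operatorname{dist}(G,(t_*+\varepsilon_0)\mathcal D)$. The union of these directions over all admissible $X_0$ therefore has Gaussian width at most $(t_*+o(1))\sqrt{Rd}$. Gordon's theorem, as stated in Section 2, completes the proof. ∎
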